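# Optimal measurement maps for tensor iterative hard thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor iterative hard thresholding (TIHT) alternates a gradient step with a truncated hierarchical singular value decomposition. We fix this algorithm and ask how many measurements the best possible measurement map needs to make every step contract the error. For tensors of fixed order $d$, fixed rank and side length $n$, the answer depends on the order in which the singular value decompositions are computed. If the leaves are treated first, as in the HOSVD, then $O(n)$ measurements suffice in every hierarchical format of order $d\ge4$. TIHT then converges globally with no assumption on the iterates. For the usual tensor train sweep, every map needs at least of order $n^{d/4}$ measurements. Over the complex field and for small contraction rates, the exact order is $n^{(\lfloor 2d/3\rfloor+1)/2}$ for the sweep and $n^{3/2}$ for the HOSVD of order three. The proofs rest on a restricted isometry property of second order and on measurement maps built from quantum error-detecting codes.

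## 1 Introduction

For sparse vectors and low rank matrices, the restricted isometry property implies that iterative hard thresholding contracts the error in every step. Rauhut, Schneider and Stojanac [1, 2] carried the algorithm over to hierarchical tensors. Given $b=\mathcal Au$, their iteration reads
$$u^{k+1}=\mathbf H\big(u^k+\mathcal A^*(b-\mathcal Au^k)\big),$$
where $\mathbf H$ is a truncated hierarchical singular value decomposition (HSVD). For fixed order and rank, they showed that $O(n)$ Gaussian measurements give the tensor restricted isometry property (TRIP). Their convergence theorem also assumes that each truncation approximates its argument at least as well as $u$ does, and they ask for global convergence without this assumption. Similar assumptions appear in later work [3, 4].

Unconditional results for unstructured random maps use more measurements. Projected gradient descent converges globally with of order $n^{d-1}$ of them [5], and methods with a spectral initialization use of order $n^{d/2}$, see [6] and the comparison there. A guarantee under the TRIP has been stated for a Riemannian method in [7], but it does not concern the iteration above. With specially designed maps, nearly linear counts are attained by decoders tailored to the design [8–11].

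Here we keep TIHT unchanged and optimize over the measurement map. It is remarked in [1] that the output of the HSVD depends on the order of its steps, and one variant is then fixed arbitrarily. The variants have comparable approximation constants. We ask whether they also need comparable numbers of measurements, and find that they do not. For a fixed rank $r\ge3$, a small fixed contraction rate and
$$\gamma_d=\tfrac12\big(\lfloor 2d/3\rfloor+1\big),$$
the least number of measurements has the following order (Theorems 2–4).

| Truncation | Field | Least number of measurements |
|---|---|---|
| Leaves first, any format, $d\ge4$ | $\mathbb R,\mathbb C$ | $n$ |
| HOSVD, $d=3$ | $\mathbb C$ | $n^{3/2}$ |
| Tensor train sweep | $\mathbb C$ | $n^{\gamma_d}$ |
| Tensor train sweep | $\mathbb R$ | between $n^{\lceil d/2\rceil/2}$ and $n^{\gamma_d}$ |

The reason is that the gradient step perturbs $u$ by a tensor of very large norm. A singular value decomposition tolerates this only if the Gram matrix of the perturbation is nearly a multiple of the identity. Subspaces on which such Gram matrices are exactly scalar are known as pure quantum error-detecting codes [12, 14]. A code can have this property for all single modes at once, but not for the large groups of modes that a sweep visits.

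Random subspaces are known to be approximate codes [15]. We need exact codes that also satisfy the TRIP. To these we append, with a small weight, the leave-one-out sketches of [10, 11], compressed a second time as in [3]. Our lower bounds end with a robust version of the dimension bound for maximally entangled subspaces [13].

## 2 Hierarchical tensors and their truncation

### 2.1 Tensor product spaces

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $\mathcal H=(\mathbb K^n)^{\otimes d}$ and $N=n^d$. The order $d\ge3$ and the rank bound $r$ are fixed. Constants $C,c>0$ depend only on $d$ and $r$. The symbols $o(\cdot)$ and $O(\cdot)$ and the words "with high probability" refer to $n\to\infty$ with all other parameters fixed. We write $\langle x,y\rangle=x^*y$, and $\|\cdot\|$ for the Euclidean and spectral norms.

For $\alpha\subset\{1,\dots,d\}$, let $V_\alpha$ be the tensor product of the modes in $\alpha$, of dimension $n_\alpha$. Let $E_\alpha$ be its set of elementary tensors of norm one, and $E=E_{\{1,\dots,d\}}$. The matricisation of $w\in\mathcal H$ with row modes $\alpha$ is $w^\alpha$. An operator $X$ on $V_\alpha$ acts on $\mathcal H$ as $X\otimes I$, so that $\langle w,Xw\rangle=\operatorname{tr}(Xw^\alpha w^{\alpha*})$.

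A tensor has *bounded rank* if all its single-mode matricisations have rank at most $C$. It is then a combination of at most $C$ orthonormal elementary tensors. We use this as follows.

**(B)** A bound on unit elementary tensors, for an expression that is linear or conjugate linear in each argument, extends to unit tensors of bounded rank at the price of a factor $C$.

### 2.2 Two variants of the HSVD

**The sweep** [16] is the procedure written out in [1]. Here $\mathcal M$ is the set of tensors with all tensor train ranks at most $r$. Given $y$, put $S_1=\mathbb K^n$. For $j=1,\dots,d-1$, choose an orthogonal projector $P_j$ of rank $r$ with range in $S_j$ that maximizes $\|P_jy\|$, and put $S_{j+1}=\operatorname{ran}P_j\otimes\mathbb K^n$. Then $\mathbf H(y)=P_{d-1}y$. All elements of $S_j$ have bounded rank. We call the sets $\{1,\dots,j\}$, $1\le j<d$, *active*.

**Leaves-first truncation.** Let $\mathcal M$ be the set of tensors with ranks at most $r$ in the Tucker, tensor train or any other hierarchical format. Let $s\le r^2$ bound their single-mode ranks. In each mode $i$, choose an orthogonal projector $P_i$ of rank $s$ on $S_i=\mathbb K^n$ that maximizes $\|P_iy\|$. Put
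$$\mathbf H(y)=\mathbf H'(P_1\cdots P_dy),$$
where $\mathbf H'$ is any map into $\mathcal M$ with $\|h-\mathbf H'(h)\|\le C\operatorname{dist}(h,\mathcal M)$. Every standard HSVD qualifies [16, 17], including the sweep. The active sets are now the singletons. For the Tucker format with $s=r$, this is the truncated *HOSVD* $\mathbf H(y)=P_1\cdots P_dy$.

All results hold for every rule of breaking ties.

### 2.3 Tools from probability

We use three standard facts, see [18]. Complex Gaussians are circularly symmetric, and $t\ge1$.

**(N)** Consider a scalar or vector valued function that is linear or conjugate linear in each of at most $C$ vectors, of total dimension $q$. The maximum of its norm over unit vectors is at most twice the maximum over a fixed net of size $e^{Cq}$.

**(G)** If $g\in\mathbb K^L$ is centred Gaussian with covariance at most $\sigma^2I$, then with probability at least $1-2e^{-t}$,
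$$\big|\|g\|^2-\mathbb E\|g\|^2\big|\le C\sigma^2(\sqrt{Lt}+t).$$

**(H)** Let $U$ be a Haar orthogonal or unitary $L\times L$ matrix. For fixed unit $x,y$ and a fixed matrix $X$, with probability at least $1-Ce^{-t}$,
$$\Big|\langle Ux,XUy\rangle-\langle x,y\rangle\frac{\operatorname{tr}X}{L}\Big|\le C\,\frac{\|X\|_F\sqrt t+\|X\|t}{L},\qquad |\langle x,Uy\rangle|\le C\sqrt{t/L}.$$

The first bound in (H) is the Hanson–Wright inequality for the traceless part of $X$, after polarization and writing $Ux=g/\|g\|$. We also apply (G) to inner products by polarization.

## 3 Measurement maps for iterative hard thresholding

### 3.1 The contraction problem

For a linear map $\mathcal A:\mathcal H\to\mathbb K^m$, write $M=\mathcal A^*\mathcal A$ and $D=M-I$. One step of TIHT with target $u$ is
$$T_u(v)=\mathbf H\big(v+M(u-v)\big)=\mathbf H\big(u+D(u-v)\big).$$
A constant steplength can be absorbed into $\mathcal A$.

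**Definition 1.** Let $0<\rho<1$. The map $\mathcal A$ is *$\rho$-contractive* if $\|T_u(v)-u\|\le\rho\|v-u\|$ for all $u,v\in\mathcal M$. The least $m$ for which such a map exists is denoted by $m_\rho$.

### 3.2 A restricted isometry property of second order

**Definition 2.** A *test operator* on $\alpha$ is a traceless operator of the form
$$O=pq^*-\frac{\langle q,p\rangle}{n_\alpha}I,\qquad p,q\in E_\alpha .$$
With maxima over $e,e'\in E$ and over all test operators on active sets, put
$$\delta=\max|\langle e',De\rangle|,\qquad \theta=\max|\langle De',ODe\rangle|.$$

By (B), the TRIP constants of bounded order are at most $C\delta$. Expanding $M=I+D$ gives
$$\big|\langle De',ODe\rangle-\langle e',(MOM-O)e\rangle\big|\le4\delta. \tag{1}$$
Thus the TRIP asks that $M\approx I$ on low rank tensors, and the new condition asks that also $MOM\approx O$. Over $\mathbb C$, the two conditions together characterize contraction at a small rate.

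**Theorem 1.**

(a) *For both truncations and all $u,v\in\mathcal M$, we have $\|T_u(v)-u\|\le C(\delta+\sqrt\theta)\|v-u\|$.*

(b) *Let $\mathbf H$ be the sweep or the HOSVD, let $n>r\ge3$, and let $\mathcal A$ be $\rho$-contractive. Then, for all $e\in E$ and all test operators on active sets,*
$$\big|\|\mathcal Ae\|^2-1\big|\le\rho,\qquad|\langle De,ODe\rangle|\le C.$$
*If $\mathbb K=\mathbb C$, then moreover $\delta\le C\rho$ and $\theta\le C\sqrt\rho$.*

*Proof of (a).* Normalize $\|u-v\|=1$ and put $w=D(u-v)$, $y=u+w$. Consider one singular value decomposition. Let $\Pi_S$ project onto its search space $S$, and let $P$ be the chosen projector. Choose a projector $P'\le\Pi_S$ of the same rank with $P'u=\Pi_Su$, and put $x=(\Pi_S-P)u$. This tensor has bounded rank. Expanding $\|Py\|^2\ge\|P'y\|^2$ gives
$$\|x\|^2\le-2\operatorname{Re}\langle x,w\rangle+\langle w,(P-P')w\rangle\le C\delta\|x\|+C\theta .$$
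The last step uses (B) with orthonormal bases of the ranges of $P$ and $P'$. The multiples of the identity in the test operators cancel because the two ranks agree. Hence $\|x\|\le C(\delta+\sqrt\theta)$.

Let $\Pi=P_{d-1}$ or $\Pi=P_1\cdots P_d$, respectively. Then $\|u-\Pi u\|$ is at most the sum of the norms $\|x\|$ over all steps. Also $\Pi w$ has bounded rank, so $\|\Pi w\|^2=\langle\Pi w,w\rangle\le C\delta\|\Pi w\|$. Therefore $\|\Pi y-u\|\le C(\delta+\sqrt\theta)$. Applying $\mathbf H'$ costs a further factor $1+C$. ∎

*Proof of (b).* Both truncations have the form $\mathbf H(y)=\Pi y$ with an orthogonal projector $\Pi$ depending on $y$. Take $u=\sigma e$ and $v=(\sigma-1)e$, so that $y=u+De$. Then $\|\Pi y-u\|\le\rho$, and hence $\|(I-\Pi)e\|\le\rho/\sigma$. It follows that
$$|\langle e,De\rangle|\le|\langle e,\Pi y-u\rangle|+|\langle(I-\Pi)e,y-\Pi y\rangle|\le\rho+\frac\rho\sigma(\|De\|+\rho).$$
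Letting $\sigma\to\infty$ proves the first claim, and Cauchy–Schwarz gives $\delta\le3$. Over $\mathbb C$, polarization in each mode shows that every operator $X$ satisfies
$$\max_{e,e'\in E}|\langle e',Xe\rangle|\le2^d\max_{e\in E}|\langle e,Xe\rangle|. \tag{2}$$
In particular, $\delta\le2^d\rho$.

Now fix $e=e_1\otimes\dots\otimes e_d\in E$ and an active set $\alpha=\{1,\dots,j\}$. For the HOSVD it suffices by symmetry to take $j=1$. Let $\Delta$ be the traceless part of $(De)^\alpha(De)^{\alpha*}$, and put
$$|\Delta|=\max_{p,q\in E_\alpha}|\langle q,\Delta p\rangle|=\max_O|\langle De,ODe\rangle|.$$
Let $p,q$ attain the maximum. In each mode $i\le j$, choose an orthonormal basis that starts with $e_i$ and whose first three vectors span a space containing $p_i$ and $q_i$. These bases give a product basis of $V_\alpha$. The *prefix* of one of its elements consists of the first $j-1$ factors.

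*Test tensors.* Fix distinct elements $x,x'$ of the product basis. Choose distinct elements $x_1,\dots,x_r$ that include $x$ and exclude $x'$. If $j\ge2$, we also require that their prefixes are distinct, that the prefix of $x'$ is among them, and that $x_1$ has prefix $e_1\otimes\dots\otimes e_{j-1}$. This is possible since $r\ge3$.

Complete $c_1=e_{j+1}\otimes\dots\otimes e_d$ to orthonormal elementary tensors $c_1,\dots,c_r$, and put $u=\sigma\sum_kx_k\otimes c_k$. We use two choices of $\sigma$ and $v$. For each, let $y=u+D(u-v)$ and let $\tilde\Delta$ be the traceless part of $y^\alpha y^{\alpha*}$. Contractivity and (B) give
$$\|\mathbf H(y)-u\|\le\tau\sigma,\qquad|\tilde\Delta-\Delta|\le\omega$$
with the following values.

- (I) For $\sigma\ge1$ and $v=u-e$, we have $\tau=1/\sigma$ and $\omega=C\sigma^2$. Here $v\in\mathcal M$, since $\sigma x_1\otimes c_1-e$ is elementary.
- (II) For $\sigma=\sqrt\rho$ and $v=-e$, we have $\tau=C\sqrt\rho$ and $\omega=C\sqrt\rho\,(1+\theta)$.

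*Comparison of entries.* Assume that $\tau\le c$. The columns of $\mathbf H(y)^\alpha$ lie in $\operatorname{ran}P_j$. Contracting with $c_k$ therefore gives $\|(I-P_j)x_k\|\le\tau$. As $P_j$ has rank $r$, it is within $C\tau$ of the projector onto the span of the $x_k$. For $j\ge2$, the same argument at level $j-1$ gives $\|(I-\Pi_{S_j})x'\|\le\tau$, and for $j=1$ this is trivial.

Thus $\tilde x=P_jx$ and $\tilde x'=(\Pi_{S_j}-P_j)x'$ are within $C\tau$ of $x$ and $x'$. Both have bounded rank. Since $\operatorname{ran}P_j$ is a leading eigenspace of the compression of $\tilde\Delta$ to $S_j$,
$$\langle\tilde x',\tilde\Delta\tilde x\rangle=0,\qquad\frac{\langle\tilde x',\tilde\Delta\tilde x'\rangle}{\|\tilde x'\|^2}\le\frac{\langle\tilde x,\tilde\Delta\tilde x\rangle}{\|\tilde x\|^2}.$$
With $\eta=C(\tau|\Delta|+\omega)$, fact (B) yields
$$|\langle x',\Delta x\rangle|\le\eta,\qquad\langle x',\Delta x'\rangle\le\langle x,\Delta x\rangle+\eta .$$
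This holds for all $x\ne x'$, and $\operatorname{tr}\Delta=0$. So every entry of $\Delta$ in the product basis has modulus at most $\eta$. Each of $p$ and $q$ involves at most $3^j$ basis elements, whence $|\Delta|\le3^j\eta$. For $c$ small enough, this implies $|\Delta|\le C\omega$.

Choice (I) with a large constant $\sigma$ now gives $|\Delta|\le C$. Over $\mathbb C$, (2) then gives $\theta\le C$. For small $\rho$, choice (II) and (2) improve this to $\theta\le C\sqrt\rho$. For the remaining $\rho$, the bound $\theta\le C$ suffices. ∎

### 3.3 Measurement maps from error-detecting codes

We say that $\mathcal A_0$ *protects* a set of modes $\beta$ if $\mathcal A_0X\mathcal A_0^*=0$ for every traceless operator $X$ on $V_\beta$. This is the Knill–Laflamme condition for a pure code [12]. We write $M_0=\mathcal A_0^*\mathcal A_0$.

**Lemma 1.** *Let $d\ge4$, $0<\varepsilon<1$ and $Cn/\varepsilon^2\le m=O(n)$. For large $n$ there is a map $\mathcal A_0:\mathcal H\to\mathbb K^m$ that protects every singleton and satisfies $\delta(\mathcal A_0)\le\varepsilon$ and $\|\mathcal A_0\|^2\le4N/m$.*

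*Proof.* Put $L=n^{d-1}$, so that $mn/L=O(1/n)$. We identify $Z=(z_1,\dots,z_m)\in\mathbb K^m\otimes\mathcal H$ with the map $x\mapsto(\langle z_l,x\rangle)_l$. Let $Z_i$ be the $mn\times L$ matrix obtained by stacking the $z_l^{\{i\}}$.

Let $R_i(Z)$ arise from $Z_iZ_i^*$ by replacing each $n\times n$ block by its traceless part. This operation at most doubles the spectral norm, since the part removed is an average of unitary conjugates. The map $Z$ protects $\{i\}$ exactly when $R_i(Z)=0$.

For traceless matrices $X_{l,i}$ acting on mode $i$, define
$$\Phi_Z(X)=\sum_{l,i}X_{l,i}z_l\in\mathcal H .$$
With the Frobenius norm on $X$, we have $\|\Phi_Z\|\le\sqrt d\max_i\|Z_i\|$.

*Step 1: a Gaussian start.* Let $Z^0$ have independent Gaussian entries of variance $1/L$. By (G) and (N), with high probability
$$\|Z^0_iZ_i^{0*}-I\|=o(1)\ \text{ for all }i,\qquad\delta\big(\sqrt{L/m}\,Z^0\big)\le\varepsilon/2 .$$
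We claim that also $\|\Phi_{Z^0}^*\Phi_{Z^0}-I\|=o(1)$ with high probability. It suffices to treat the principal block belonging to two modes $i\neq j$.

This block is a sum of independent positive semidefinite matrices $Y_\nu$, one for each value $\nu$ of the other $d-2$ indices. Its mean is $I$, because the $X_{l,i}$ are traceless. Each $\|Y_\nu\|$ is at most the sum of the squared norms of two $mn\times n$ Gaussian matrices with variance $1/L$. So $\mathbb E\max_\nu\|Y_\nu\|\le Cmn/L$.

We follow Rudelson's argument [19]. The matrix Khintchine inequality [20] states that
$$\mathbb E\Big\|\sum_\nu\pm Y_\nu\Big\|\le\sqrt{2\log(2q)}\,\Big\|\sum_\nu Y_\nu^2\Big\|^{1/2}$$
for fixed Hermitian $q\times q$ matrices and independent random signs. Combine it with symmetrization, Cauchy–Schwarz and $\|\sum Y_\nu^2\|\le\max\|Y_\nu\|\,\|\sum Y_\nu\|$. For $a=\mathbb E\|\sum Y_\nu-I\|$, this gives
$$a\le C\sqrt{\frac{mn\log n}{L}}\,\sqrt{1+a}.$$
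Hence $a=o(1)$, which proves the claim. Fix such a $Z^0$.

*Step 2: one correction.* Suppose that $\|Z_i-Z_i^0\|\le1/(4\sqrt d)$ and $\|R_i(Z)\|\le s$ for all $i$. We find $W'$ such that, for all $i$,
$$\|R_i(Z+W')\|\le\frac s4,\qquad\|W_i'\|\le C\sqrt s,\qquad\max_{e\in E}\|W'e\|\le C\sqrt{\frac{sm}L}. \tag{3}$$

The assumptions give $\|Z_i\|\le2$ and $\Phi_Z^*\Phi_Z\succeq I/4$. So the projector $\Pi$ onto the range of $\Phi_Z$ satisfies $\Pi\preceq4\Phi_Z\Phi_Z^*$. For a unit vector $p$ in any mode, summation over all matrix units gives
$$\operatorname{tr}(pp^*\Pi)\le4\sum_l\big(\|z_l\|^2+(d-1)n\|pp^*z_l\|^2\big)\le16dmn=o(L). \tag{4}$$

Let $W\in\mathbb K^m\otimes\mathcal H$ be centred Gaussian with covariance
$$\frac1L\sum_i\big(sI-R_i(Z)\big),$$
where $R_i(Z)$ acts on $\mathbb K^m$ and mode $i$. This covariance lies between $0$ and $(2ds/L)I$. Since the blocks of each $R_j(Z)$ are traceless, $\mathbb E\,W_iW_i^*=dsI-R_i(Z)$.

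For a unit $x\in\mathbb K^{mn}$, the Gaussian vectors $x^*W_i$ and $x^*(\Pi W)_i$ have covariance at most $(2ds/L)I$. By (4), the second has mean squared norm $o(s)$. Facts (G) and (N) with $t=Cmn$ show that with high probability
$$\|W_iW_i^*-dsI+R_i(Z)\|=o(s),\qquad\|(\Pi W)_i\|^2=o(s),$$
uniformly in $Z$ and $s$. So the first estimate also holds for $W'=(I-\Pi)W$.

The components of $W'$ are orthogonal to every $Xz_l$ with $X$ traceless on one mode. Therefore $R_i(Z+W')=R_i(Z)+R_i(W')$, which has norm $o(s)$. This proves the first two bounds in (3). The third follows from (G) and (N) with $t=Cn$.

*Step 3: the limit.* Start at $Z^0$ with $s_0=o(1)$, and apply Step 2 with $s=4^{-k}s_0$ for $k=0,1,\dots$. The norms $\|W_i'\|$ sum to $O(\sqrt{s_0})=o(1)$, so the assumptions of Step 2 persist. The limit $Z$ has $R_i(Z)=0$ for all $i$, and $\|Z\|^2\le n\|Z_1\|^2\le4n$. Put $\mathcal A_0=\sqrt{L/m}\,Z$. The last bound in (3) gives $\delta(\mathcal A_0)\le\varepsilon/2+o(1)$. ∎

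For the sweep we protect one block of modes and leave the later steps to chance.

**Lemma 2.** *Let $\beta=\{1,\dots,b\}$ with $0\le3b<d$, let $L=n^{d-b}$, and let $m=\lceil\sqrt L/\varepsilon\rceil$ with $0<\varepsilon<1$. For large $n$ there is a map $\mathcal A_0:\mathcal H\to\mathbb K^m$ that protects $\beta$, satisfies $\delta(\mathcal A_0)=o(1)$ and $\|\mathcal A_0\|^2=N/m$, and has*
$$|\langle e',(M_0OM_0-O)e\rangle|\le C\varepsilon$$
*for all $e,e'\in E$ and all test operators on sets $\alpha\supsetneq\beta$.*

*Proof.* We have $L\ge n^3$, and $mn_\beta\le L$ for large $n$. Take $z_1^\beta,\dots,z_m^\beta$ to be consecutive groups of $n_\beta$ rows of a Haar $L\times L$ matrix, and put $\mathcal A_0=\sqrt{L/m}\,Z$. Since $z_l^\beta z_{l'}^{\beta*}=\delta_{ll'}I$, this map protects $\beta$, and $\mathcal A_0\mathcal A_0^*=(N/m)I$.

Write $e=a\otimes f$ and $e'=a'\otimes f'$ with $a,a'\in E_\beta$. Then $\langle\mathcal A_0e',\mathcal A_0e\rangle=(L/m)\langle Uf',XUf\rangle$ with $U$ Haar, $\operatorname{tr}X=m\langle a',a\rangle$, $\|X\|_F=\sqrt m$ and $\|X\|=1$. By (H) and (N), with high probability $\delta(\mathcal A_0)\le C\sqrt{n/m}=o(1)$.

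Split the vectors defining $O$ as $p=p_\beta\otimes p'$ and $q=q_\beta\otimes q'$. Let $O'$ be the test operator of $p',q'$ on $\alpha\setminus\beta$. The difference $O-p_\beta q_\beta^*\otimes O'$ is a traceless operator on $V_\beta$ of norm at most $2/n$. Since $\beta$ is protected,
$$\langle M_0e',OM_0e\rangle=\langle\xi',O'\xi\rangle,\qquad\xi=(q_\beta^*\otimes I)M_0e,\quad\xi'=(p_\beta^*\otimes I)M_0e',$$
and $\|\xi\|^2,\|\xi'\|^2\le(1+\delta)L/m$. As an operator on $\mathbb K^L$, $O'$ is traceless with $\|O'\|\le2$ and $\|O'\|_F^2\le L/n$.

Let $P$ project onto $\bigotimes_{i\notin\beta}\operatorname{span}\{e_i,e_i'\}$, which has dimension at most $2^d$. By (B), $P\xi$ and $P\xi'$ are within $C\delta$ of $\langle q_\beta,a\rangle f$ and $\langle p_\beta,a'\rangle f'$. Hence
$$\langle P\xi',O'P\xi\rangle=\langle e',Oe\rangle+o(1).$$

Now let $U$ be an independent Haar matrix on $\ker P$, extended by the identity. Replacing $\mathcal A_0$ by $\mathcal A_0(I\otimes U^*)$ preserves its distribution and replaces $\xi,\xi'$ by $U\xi,U\xi'$. Therefore (H) shows that, with probability at least $1-Ce^{-t}$,
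$$|\langle\xi',O'\xi\rangle-\langle P\xi',O'P\xi\rangle|\le C\|\xi\|\|\xi'\|\frac{\sqrt{tL/n}+t}{L}+C\big(\|P\xi\|\|\xi'\|+\|\xi\|\|P\xi'\|\big)\sqrt{\frac tL}.$$
For $t=Cn$ and $\delta\le1$, the right side is at most $C\sqrt L/m+o(1)$. A union bound and (N) finish the proof. ∎

On a protected set we have $M_0OM_0=0$, whereas we need $MOM\approx O$. The missing term can be supplied by rows so weak that they hardly affect the TRIP.

**Lemma 3.** *Let $d\ge4$. For leaves-first truncation, let $\mathfrak B$ consist of all singletons. For the sweep, let it consist of one set $\{1,\dots,b\}$ with $1\le b\le d-3$. Let $0<\varepsilon<1$, $k=\lceil n/\varepsilon^2\rceil$ and $m\ge kn_\beta/(\varepsilon^2n)$ for $\beta\in\mathfrak B$. Suppose that $\mathcal A_0:\mathcal H\to\mathbb K^m$ protects every $\beta\in\mathfrak B$, with $\delta(\mathcal A_0)\le\varepsilon$ and $\|\mathcal A_0\|^2\le4N/m$.*

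*For large $n$, one can append at most $dm$ rows to $\mathcal A_0$ so that the resulting map has $\delta\le2\varepsilon$ and*
$$|\langle e',(MOM-M_0OM_0-\chi_\alpha O)e\rangle|\le C\varepsilon$$
*for all $e,e'\in E$ and all test operators on active sets $\alpha$. Here $\chi_\alpha=1$ if $\alpha$ is contained in some $\beta\in\mathfrak B$, and $\chi_\alpha=0$ otherwise.*

*Proof.* Write $[w]_i=\|w^{\{i\}}\|$. Since $\|w\|\le\sqrt n\,[w]_i$, a test operator on $\alpha$ satisfies
$$|\langle w',Ow\rangle|\le2[w']_i[w]_i,\qquad\|Ow\|\le2[w]_i\qquad\text{for every }i\in\alpha. \tag{5}$$
Every active set contains a protected mode $i$, for which $[M_0e]_i^2=\|M_0e\|^2/n$. Hence $\|OM_0e\|\le C\sqrt{N/(nm)}$.

For each $\beta\in\mathfrak B$, put $L=N/n_\beta\ge n^3$. Let $Q$ consist of $k$ rows of a Haar $L\times L$ matrix. Let $G:V_\beta\otimes\mathbb K^k\to\mathbb K^m$ have independent Gaussian entries of variance $1/m$. We append the rows of
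$$(k/L)^{1/4}B_\beta,\qquad\text{where }B_\beta=\sqrt{L/k}\;G(I\otimes Q).$$
For $e=a\otimes f$ with $a\in E_\beta$, put $x=\sqrt{L/k}\;a\otimes Qf$. Then
$$Me=M_0e+z,\qquad z=\sum_\beta z_\beta,\qquad z_\beta=\sqrt{k/L}\,B_\beta^*B_\beta e=(I\otimes Q^*)G^*Gx .$$
Primes denote the same objects for $e'$. With high probability, the following bounds hold uniformly, where $i_\beta=\min\beta$.

1. $|(L/k)\langle Qf',Qf\rangle-\langle f',f\rangle|\le C\varepsilon$. This is (H) and (N) with $t=Cn$.
2. $\|pp^*Q^*\|\le C/\sqrt n$ for every unit $p$ in a mode outside $\beta$. This is (H) and (N) with $t=C(n+k)=o(L/n)$.
3. $[G^*Gx-x]_{i_\beta}\le C\varepsilon$, and hence $\|B_\beta e\|\le C$. This is (G) and (N) for rank one matrices of size $n\times(kn_\beta/n)$, with $t=C\varepsilon^2m$.
4. $\|B_\beta OM_0e\|\le C\sqrt{N/(nm)}$. Indeed, for fixed $h$, applying (H) to each row of $h^\beta$ and then (G) gives $\|B_\beta h\|\le C\|h\|$, except with probability $CNe^{-t}$ for $t=Cn$. Now use (N).

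By item 3, $|\langle e',z_\beta\rangle|\le C\sqrt{k/L}=o(1)$, so $\delta\le2\varepsilon$. By items 3 and 4,
$$|\langle z_\beta',OM_0e\rangle|=\sqrt{k/L}\,|\langle B_\beta e',B_\beta OM_0e\rangle|\le C\sqrt{\frac{kn_\beta}{nm}}\le C\varepsilon .$$
The other cross term obeys the same bound, since $O^*$ is a test operator.

It remains to evaluate $\langle z',Oz\rangle$. Put $s_\beta=(I\otimes Q^*)x$. Items 1–3 give
$$[z_\beta-s_\beta]_{i_\beta}\le C\varepsilon,\qquad[z_\beta]_i\le\frac{C}{\sqrt n}\big(\|x\|+\sqrt n\,\varepsilon\big)\le C\varepsilon\quad\text{for }i\notin\beta .$$
If $\chi_\alpha=0$, then $\alpha$ contains a mode outside every $\beta$, and (5) gives $|\langle z',Oz\rangle|\le C\varepsilon$.

If $\alpha\subset\beta$, then $i_\beta\in\alpha$ and $[z-s_\beta]_{i_\beta}\le C\varepsilon$. By (5), $\langle z',Oz\rangle$ is within $C\varepsilon$ of
$$\langle s_\beta',Os_\beta\rangle=\langle a',Oa\rangle\,\frac Lk\langle Qf',Qf\rangle .$$
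By item 1, this is within $C\varepsilon$ of $\langle e',Oe\rangle$. ∎

### 3.4 Convergence results

**Theorem 2 (Global convergence from $O(n)$ measurements).** *Let $d\ge4$ and $0<\rho<1$, and let $\mathbf H$ be a leaves-first truncation in any format, over either field. For large $n$,*
$$n\le m_\rho\le C\rho^{-8}n .$$
*In particular, a single map with $O(n)$ rows gives $\|u^k-u\|\le\rho^k\|u^0-u\|$ for every target $u\in\mathcal M$ and every starting point $u^0\in\mathcal M$.*

*Proof.* Take $\mathcal A_0$ from Lemma 1 with $m=\lceil Cn/\varepsilon^4\rceil$, and apply Lemma 3. For every active set we have $M_0OM_0=0$ and $\chi_\alpha=1$. So (1) gives $\theta\le C\varepsilon$. Theorem 1(a) with $\varepsilon=c\rho^2$ proves the upper bound.

If $\mathcal Ae=0$ for some $e\in E$, then $T_e(0)=0$. A contractive map is therefore injective on each subspace $\mathbb K^n\otimes f$ with $f$ elementary, so $m_\rho\ge n$. ∎

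The singular values of $u$ play no role here, and its ranks may be smaller than those used by the algorithm.

**Theorem 3.** *Let $\mathbf H$ be the sweep with $d\ge3$, or the HOSVD with $d=3$. Over either field, $m_\rho\le C\rho^{-2}n^{\gamma_d}$ for large $n$.*

*Proof.* Use Lemma 2 with $b=\lceil d/3\rceil-1$, so that $\sqrt L=n^{\gamma_d}$. If $d=3$, then $\beta$ is empty and Lemma 2 covers all active sets. If $d\ge4$, apply Lemma 3 as well. For $\alpha\subset\beta$ we have $M_0OM_0=0$ and $\chi_\alpha=1$. For $\alpha\supsetneq\beta$ we have $\chi_\alpha=0$, and Lemma 2 applies. In every case (1) gives $\theta\le C\varepsilon$. Theorem 1(a) with $\varepsilon=c\rho^2$ concludes the proof. ∎

For $d=3$ this is the familiar scaling $n^{d/2}$ of unstructured maps. For $d\ge4$ the exponent is smaller.

### 3.5 Lower bounds for arbitrary measurement maps

**Theorem 4.** *Let $r\ge3$ and $0<\rho<1$. There is $\rho_0=\rho_0(d,r)>0$ such that the following holds for large $n$.*

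(a) *For the sweep over either field, $m_\rho\ge c(1-\rho)^2n^{\lceil d/2\rceil/2}$.*

(b) *For the sweep over $\mathbb C$, $m_\rho\ge c(1-\rho)^2n^{\gamma_d}$, provided that $3\nmid d$ or $\rho\le\rho_0$.*

(c) *For the HOSVD over $\mathbb C$ with $d=3$ and $\rho\le\rho_0$, $m_\rho\ge cn^{3/2}$.*

*Proof.* Let $\mathcal A$ be $\rho$-contractive with $m$ rows. By Theorem 1(b), $\operatorname{tr}M\ge(1-\rho)N$.

(a) Since $\|M\|_F^2\ge(\operatorname{tr}M)^2/m$, some canonical basis tensor $e$ has $\|Me\|^2\ge(1-\rho)^2N/m$. Let $\alpha=\{1,\dots,j\}$ with $j=\lfloor d/2\rfloor+1$. Let $\Delta$ be the traceless part of the Gram matrix $(Me)^\alpha(Me)^{\alpha*}$.

Theorem 1(b) and (1) give $|\Delta|\le C$. Thus $\Delta$ consists of $n^{2j-2}$ blocks of size $n\times n$, each of spectral norm at most $C$. The Gram matrix has rank at most $n^{d-j}$. Therefore
$$Cn^{2j-1}\ge\|\Delta\|_F^2\ge\|Me\|^4\big(n^{j-d}-n^{-j}\big)\ge\frac{(1-\rho)^4n^{d+j}}{2m^2}.$$
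Since $d-j+1=\lceil d/2\rceil$, this proves (a).

(b) Let $\alpha=\{1,\dots,j\}$ be any active set. Let $O_{\mu\nu}=E_{\mu\nu}-\delta_{\mu\nu}I/n^j$, where the $E_{\mu\nu}$ are the matrix units on $V_\alpha$. By Theorem 1(b) and (1), $|\langle e',(MOM-O)e\rangle|\le C\sqrt\rho$ for every test operator.

For each pair of canonical basis tensors $e,e'$, group the indices $(\mu,\nu)$ into $n\times n$ blocks as in (a). Since $\sum_{\mu,\nu}\|O_{\mu\nu}\|_F^2\le Nn^j$ on $\mathcal H$, we obtain for $N\ge1/\rho$ that
$$\sum_{\mu,\nu}\|MO_{\mu\nu}M\|_F^2\le C\rho N^2n^{2j-1}. \tag{6}$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M$, and let $\Pi$ project onto the first $s$ eigenvectors. Then $M^2\succeq\lambda_s^2\Pi$, so
$$\|MOM\|_F^2=\operatorname{tr}(M^2O^*M^2O)\ge\lambda_s^4\|\Pi O\Pi\|_F^2 .$$
Write $\Pi$ in blocks $\Pi_{\mu\nu}$ of size $n^{d-j}$. The matrix $\sum_\mu\Pi_{\mu\mu}$ has trace $s$, and direct expansion gives
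$$\sum_{\mu,\nu}\|\Pi O_{\mu\nu}\Pi\|_F^2=\Big\|\sum_\mu\Pi_{\mu\mu}\Big\|_F^2-\frac s{n^j}\ge\frac{s^2}{n^{d-j}}-\frac s{n^j}.$$
Put $s_j=2n^{d-2j}$ and $k_j=n^{(d-j+1)/2}$. Comparison with (6) yields
$$\lambda_s\le\frac{C\rho^{1/4}N}{\sqrt{s\,k_j}}\qquad\text{for all }s\ge s_j. \tag{7}$$

Let $j_*=\lceil d/3\rceil$, so that $k_{j_*}=n^{\gamma_d}$. For $s_{j_*}\le s\le m$, use (7) with $j=j_*$. Since $s_{d-1}\le1$, every smaller $s$ lies in $[s_j,s_{j-1})$ for some $j_*<j\le d-1$. There we use (7) with that $j$, noting that $s_{j-1}/k_j\le2n^{(d-3j_*)/2}$. Summing over $s$ gives
$$1-\rho\le\frac{\operatorname{tr}M}N\le C\rho^{1/4}\Big(\sqrt{m/n^{\gamma_d}}+n^{(d-3j_*)/4}\Big).$$
If $3\nmid d$, the last term tends to zero. If $3\mid d$, it contributes $C\rho^{1/4}$, which is at most $(1-\rho)/2$ for $\rho\le\rho_0$. This proves (b).

(c) The derivation of (7) applies to the HOSVD with $j=1$, and bounds $\lambda_s$ for $s\ge2n$. The matrix $D$ consists of $n^4$ blocks of size $n\times n$ and spectral norm at most $\delta\le C\rho$. Hence $\|D\|_F^2\le C\rho^2n^5$, and
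$$\sum_{s<2n}\lambda_s\le2n+\sqrt{2n}\,\|D\|_F\le2n+C\rho N .$$
Thus $1-\rho\le o(1)+C\rho+C\sqrt{m/n^{3/2}}$, which proves (c). ∎

Part (a), and part (b) for $3\nmid d$, need only the bounds $\delta\le3$ and $|\langle De,ODe\rangle|\le C$ together with the trace estimate. These follow without choice (II) in the proof of Theorem 1. The two parts therefore remain true, with a constant depending on $\kappa$, if contraction is required only for $\|v-u\|\le\kappa\|u\|$ with any fixed $\kappa>0$.

Part (a) also shows that for $d\ge5$ no fixed TRIP constant makes the sweep contractive, since $O(n)$ Gaussian measurements attain every fixed constant [1].

## 4 Concluding remarks

Two quasi-optimal truncations onto the same set of tensor trains can need very different numbers of measurements. The sweep needs at least of order $n^{d/4}$ for every measurement map. For $d\ge4$, preceding it by one HOSVD reduces this to $O(n)$. For suitably designed maps, this gives the unconditional global convergence asked for in [1], with the optimal dependence on $n$.

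Several questions remain open. Our lower bounds concern contraction in every step with a constant steplength, and they do not exclude convergence along particular trajectories. We have not optimized the dependence on $d$ and $r$, and our maps are dense. We have also treated only noiseless data. The rows added in Lemma 3 have a small weight, so a useful noise bound should measure the noise in each block relative to its weight.

Finally, we do not know the exact real exponent for the sweep, nor for the HOSVD of order three. The obstacle is that (2) fails over $\mathbb R$. A real space of matrices with scalar Gram matrices is a sum-of-squares composition formula, so this question leads to the Hurwitz problem [21].
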